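# Actor-Critic Fictitious Play Can Take a Tower of Exponentials in Cooperative Multistage Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic fictitious play is a decentralized method for learning in zero-sum and in cooperative multistage games. Its analysis is a backward induction, which gives no rate. We ask how much time that induction costs. In zero-sum games, the continuous-time delays of successive stages add up. We show that in cooperative games each stage can *exponentiate* the delay. We give a two-player game with $H$ decision states, three actions and bounded rewards, in which every state is visited with frequency at least of order $1/H$. From an open set of initial strategies the players converge to a best smooth equilibrium, but the time they need is a tower of exponentials of height $H\pm O(1)$. This holds for both critics, for the continuous-time processes, and with high probability for the on-line algorithm.

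## 1 Introduction

In a multistage game, play never returns to an earlier state. Such a game can be solved from the end, and one may hope that independent learners also solve it from the end. Pérolat, Piot and Pietquin [15] built on this idea. Their algorithm, actor-critic fictitious play, runs a smooth fictitious play in each state and estimates continuation values with a faster critic. They treat zero-sum and cooperative games by the same induction: once the later states have converged, the current state is nearly a normal form game.

This argument says nothing about what a state does while it waits for its successors. During that time it is learning a different game, and what it learns may have to be undone. We therefore ask: *how does the learning time grow with the number of stages?*

The two classes of games give very different answers. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=e^{\mathrm{tow}(k)}$, and let $\log^* t=\min\{k\ge0:\mathrm{tow}(k)\ge t\}$.

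Our first contribution is a cooperative game, the matching ladder, on which the continuous-time processes of [15] need time $\mathrm{tow}(H\pm O(1))$ to settle (Theorem 1). By time $t$, the players have learned to coordinate in at most $\log^*t$ states. In zero-sum games with comparable visit frequencies, the time is polynomial in $H$ (Theorem 2). Our second contribution carries both tower bounds over to the on-line algorithm, including its sampling noise (Theorem 3). Our third shows that, in continuous time, rewards in $\{0,3\}$ suffice (Theorem 4). The settling time is therefore not bounded by any elementary function of the size of the game.

The mechanism is as follows. While a state waits for its successor, coordination there pays too little, and both strategies contract toward uniform play. After a wait of length $T$, their distance from it is $e^{-\Omega(T)}$. When the successor finally coordinates, uniform play becomes unstable, but only at second order. Escaping from distance $u$ then takes time of order $1/u$, so the next state waits for $e^{\Omega(T)}$.

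Sec. 2 discusses earlier work and Sec. 3 fixes notation. Sec. 4 defines the game. Sec. 5 treats the continuous-time processes, Sec. 6 the algorithm, and Sec. 7 integer rewards.

## 2 Related Work

**Convergence in Cooperative Games:** Hofbauer and Sandholm [9] analyzed smooth fictitious play in normal form games, and Leslie and Collins [11] gave an actor-critic version. Besides [15], asymptotic results for cooperative Markov games include [2, 7]. Polynomial bounds are known for independent policy gradient [10]. They bound the time until some iterate is an approximate equilibrium, and allow the process to move away later.

**Lower Bounds for Fictitious Play:** Unsmoothed fictitious play can need exponentially many rounds in potential games [4, 14]. The strongest bound we know is doubly exponential in the number of players [1]. These results concern the first visit to an approximate equilibrium. Ours concerns the time after which play *stays* near equilibrium, and the time needed to approach the limiting payoff. The distinction matters, because our trajectories spend most of their time near unstable equilibria.

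**Lower Bounds in Optimization and Planning:** Gradient descent can take exponential time to pass a chain of strict saddles [8]. Softmax policy gradient can take time doubly exponential in the effective horizon [12]. The idea of a chain in which each delay causes a longer one comes from these works. A tower is known for the tree search method UCT [5, 13], where the deep states are almost never visited. In our game every state and action is sampled at rate $\Omega(1/H)$, and the tower persists with exact critics. We know of no earlier non-elementary bound for a fictitious play or actor-critic process.

**The Stage Game:** Logit play in a three-color matching game is the mean-field Potts model. Its phase diagram, including the point where the uniform state loses stability, is classical; see [6]. We prove the facts we need.

## 3 Background

**Multistage Games:** There are two players and finitely many states and actions. Play starts at $\tilde s$, never revisits a state, and ends in a state $\Omega$ of value zero. Rewards are not discounted. A game is cooperative if both players receive the same rewards. When play restarts at $\tilde s$ upon reaching $\Omega$, a joint strategy $\pi$ induces a stationary distribution $d_\pi$. Unmarked norms are sup norms, and $K$ denotes an absolute constant that may change between occurrences.

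**Logit Choice Function:** Let $B(z)_a=e^{z_a}/\sum_b e^{z_b}$ and $C(z)=\langle B(z),z\rangle$. The temperature is thus $1$. Any other fixed temperature amounts to rescaling the rewards.

**Critics:** Each player $i$ uses either the *evaluation critic* $V^i(x,z)=\langle x,z\rangle$ or the *control critic* $V^i(x,z)=C(z)$. All our results hold for either choice by each player. Values are defined backward by
$$Q^i_\pi(s,a)=\mathbb E\big[r^i+v^i_\pi(s')\mid s,\ a^i=a,\ a^{-i}\sim\pi^{-i}(s)\big],\qquad v^i_\pi(s)=V^i\big(\pi^i(s),Q^i_\pi(s)\big).$$

**Continuous-Time Processes:** The two processes of [15] are
$$\dot\pi^i(s)=d_\pi(s)\big[B(Q^i_\pi(s))-\pi^i(s)\big].\tag{1}$$

**Smooth Nash Equilibria:** These are the strategies with $\pi^i(s)=B(Q^i_\pi(s))$ for all $i$ and $s$. By backward induction, their set $\mathcal E$ does not depend on the critics. The *settling time* of a trajectory is
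$$T=\sup\{t:\ \mathrm{dist}(\pi(t),\mathcal E)>1/10\},$$
with $\sup\emptyset=0$.

## 4 The Matching Ladder

**A Scalar Map:** Let
$$\phi(z)=\frac{e^z-1}{e^z+2},\qquad\text{so that}\qquad 0<\phi'=\tfrac13(1+2\phi)(1-\phi)\le\tfrac38 .$$
On $(-\frac12,1)$, the difference $\phi(3u)-u$ has the sign of $f(u)=3u-\ln\frac{1+2u}{1-u}$. We have $f(0)=0$ and $f'(u)=\frac{3u(1-2u)}{(1+2u)(1-u)}$. Hence $\phi(3u)=u$ has a unique positive root $m$. Moreover $\phi(3u)>u$ on $(-\frac12,m)\setminus\{0\}$, and $\phi(3u)<u$ on $(m,1]$. Since $e^{2.1}>8$ and $e^{2.25}<10$, we have $0.7<m<0.75$.

There is a constant $\kappa_0\in(0,1]$ such that
$$\kappa_0u^2(m-u)\le\phi(3u)-u\le u^2\qquad(0\le u\le m).\tag{2}$$
Indeed, $\psi(u)=\phi(3u)$ satisfies $\psi'=1+\psi-2\psi^2\le1+9u/8$, which gives the upper bound. The lower bound follows by compactness from $\psi'(0)=\psi''(0)=1$ and $\psi'(m)<1$.

Set $w=1+2m^2\approx2.03$ and $r=3-w/2\approx1.99$.

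**The Game $G_H$:** At $\tilde s$ there is no choice and no reward, and play moves to a uniformly random state in $\{1,\dots,H\}$. In state $h$, each player names one of three colors.

- If the colors differ, the reward is $0$ and play ends.
- If they match and $h=1$, the reward is $3$ and play ends.
- If they match and $h\ge2$, the reward is $r$. A fair coin then decides whether play moves to $h-1$ or ends.

A play visits each state $h$ with probability between $1/H$ and $2/H$. Its expected length, counting $\tilde s$, is between $2$ and $3$. Thus, for every $\pi$,
$$\frac1{3H}\le d_\pi(h)\le\frac1H.\tag{3}$$
Write $\pi^i_h$ and $v^i_h$ for the strategy and value at state $h$. Then
$$Q^i_\pi(h)=J^i_h\,\pi^{-i}_h,\qquad J^i_1=3,\qquad J^i_{h+1}=r+\tfrac12v^i_h .$$

**Spread and Lead:** Let $x^0$ be the uniform distribution. For a color $c$, let $x^c=(1-m)x^0+m\mathbf 1_c$. We measure a distribution $x$ by its *spread* and by the *lead* of color $c$:
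$$\mu(x)=1-3\min_a x_a,\qquad g_c(x)=x_c-\max_{a\ne c}x_a .$$
Put $\mu_h=\max_i\mu(\pi^i_h)$. Given colors $c_1,\dots,c_H$, put $g_h=\min_i g_{c_h}(\pi^i_h)$. A joint strategy *has lead $\delta$* if, for some choice of colors, $g_h\ge\delta$ for all $h$. State $h$ is *idle* if $\mu_h\le1/10$. It is *coordinated* if $\pi^1_h=\pi^2_h=x^c$ for some color $c$.

**Lemma 1.** *Let $x,y$ be distributions on the colors and let $J\ge0$.*

(a) $\mu(B(Jy))\le\phi(J\mu(y))$.

(b) *If $g_c(y)\ge0$, then $g_c(B(Jy))\ge\phi(Jg_c(y))$.*

(c) $3\langle x,y\rangle\le1+2\mu(x)\mu(y)$.

(d) *If $\mu(x)\le m$, then $\|x-x^c\|\le m-g_c(x)$.*

*Proof.* Write $y=(1-\mu(y))x^0+\mu(y)\hat y$ with $\hat y$ a distribution, and likewise for $x$.

For (a), $1/B(Jy)_a=\sum_be^{J(y_b-y_a)}$ is convex in $\hat y$. Its maximum over the vertices of the simplex is $2+e^{J\mu(y)}$.

For (b), order the colors so that $c=1$ and $y_1\ge y_2\ge y_3$. With $g=y_1-y_2$, the lead of $B(Jy)$ is $(e^{Jg}-1)/(e^{Jg}+1+e^{J(y_3-y_2)})\ge\phi(Jg)$.

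For (c), use $\langle x,y\rangle=\frac13+\mu(x)\mu(y)(\langle\hat x,\hat y\rangle-\frac13)$.

For (d), write $x=(1-m)x^0+m\tilde x$ with $\tilde x$ a distribution. Then $\|x-x^c\|=m(1-\tilde x_c)$ and $g_c(x)\le m\tilde x_c$. ∎

**Lemma 2.** *If $\mu_1,\dots,\mu_h\le m$, then $v^i_h\le1+2m\mu_h\le w$ and $J^i_{h+1}\le3$. If state $h$ is also idle, then $J^i_{h+1}\le2.6$.*

*Proof.* By induction $J^i_h\le3$. We have $v^i_h=J^i_h\langle x,\pi^{-i}_h\rangle$, where $x$ is either $\pi^i_h$ or $B(J^i_h\pi^{-i}_h)$. In both cases $\mu(x)\le m$, so Lemma 1(c) bounds $v_h^i$. It follows that $J^i_{h+1}\le3-m(m-\mu_h)$. ∎

**Lemma 3.** *The smooth Nash equilibria of $G_H$ are the strategies in which, for some $0\le k\le H$, states $1,\dots,k$ are coordinated and both players are uniform elsewhere.*

*Proof.* These strategies are equilibria, because $B(3x^c)=x^c$ and $3\langle x^c,x^c\rangle=w$.

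Conversely, take an equilibrium and argue by induction on $h$. If state $h-1$ is uniform, then $\mu_h\le\phi(2.6\mu_h)\le0.975\mu_h$, so state $h$ is uniform.

Otherwise all states below $h$ are coordinated and $J_h^i=3$. Then $\mu_h\le\phi(3\mu_h)$, so $\mu_h\le m$. The players rank the colors identically, since $B$ preserves order. If the top color $c_h$ is unique, then $g_h\ge\phi(3g_h)>0$. This forces $g_h\ge m$, and the state is coordinated by Lemma 1(d).

If the top two colors tie, then $\pi_h^i=(1-u_i)x^0+u_i\mathbf 1_c$ for the remaining color $c$, with $u_i\in(-\frac12,0]$ and $u_i=\phi(3u_{-i})$. The smaller value $u$ satisfies $u\ge\phi(3u)$, so $u_1=u_2=0$. ∎

Let $U(\pi)$ be the expected total reward from $\tilde s$. The *fully coordinated* equilibria, those with $k=H$, have $U=w$. By Lemma 2, no smooth equilibrium pays more.

We also need a bound on the Bellman operator. With $r_1=3$ and $r_h=r$ for $h\ge2$, it is
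$$[\mathcal T^i_\pi Q](h,a)=\pi^{-i}_h(a)\Big(r_h+\tfrac12V^i\big(\pi^i_{h-1},Q(h-1)\big)\Big),$$
where the second term is absent for $h=1$.

**Lemma 4.** *$\mathcal T^i_\pi$ is a $0.8$-contraction, and $\|Q^i_\pi-Q^i_{\pi'}\|\le K\|\pi-\pi'\|$.*

*Proof.* With $p=B(z)$, we have
$$\partial_aC(z)=p_a(1+z_a-C(z))\ge p_a(1+\ln p_a)\ge-e^{-2}.$$
The three partial derivatives sum to $1$, so their absolute values sum to at most $1+4e^{-2}<1.6$. The evaluation critic is $1$-Lipschitz in $z$. This proves the contraction.

Since $0\le Q^i_{\pi'}\le5$, we have $\|\mathcal T^i_\pi Q^i_{\pi'}-Q^i_{\pi'}\|\le K\|\pi-\pi'\|$. The second claim follows. ∎

## 5 Fictitious Play on the Ladder

**Perturbed Solutions:** To treat the processes and the algorithm together, we study absolutely continuous strategies that satisfy
$$\dot\pi^i_h=\lambda_h(t)\big[B(J^i_h\pi^{-i}_h)-\pi^i_h+e^i_h(t)\big]\tag{4}$$
for almost every $t\ge0$, with $\lambda_h\ge0$. Let $\tau_h(t)=\int_0^t\lambda_h$ and $E_h=3\max_i\|e^i_h\|$. We call $\pi$ an *$\epsilon$-solution* if the following hold for every $h$.

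**A 1.** $(t-s)-1\le\tau_h(t)-\tau_h(s)\le8(t-s)+1$ for all $s\le t$.

**A 2.** $\int_0^\infty e^{\tau_h}E_h\lambda_h\,dt\le\epsilon$.

**A 3.** $\mu_h(0)+\epsilon<m$.

The error still to come is $\rho_h(t)=\int_t^\infty E_h\lambda_h\le\epsilon e^{-\tau_h(t)}$.

The functions $\mu_h$ and $g_h$ are a maximum and a minimum of finitely many absolutely continuous functions. Almost everywhere, each has the derivative of an active term. Lemma 1 therefore gives
$$\dot\mu_h\le\lambda_h\big[\phi(\mu_h\max_iJ^i_h)-\mu_h+E_h\big],\tag{5}$$
$$\dot g_h\ge\lambda_h\big[\phi(g_h\min_iJ^i_h)-g_h-E_h\big]\qquad\text{while }g_h\ge0.\tag{6}$$

**Lemma 5.** *Along an $\epsilon$-solution, $\mu_h<m$ and $J^i_h\le3$ at all times. The conclusion up to time $t$ uses only A 3 and the part of A 2 over $[0,t]$.*

*Proof.* As long as all spreads are at most $m$, Lemma 2 and (5) give $\dot\mu_h\le\lambda_h(m-\mu_h+E_h)$. Hence $e^{\tau_h}(m-\mu_h)\ge m-\mu_h(0)-\epsilon>0$, so no spread reaches $m$. ∎

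**Lower Bound:** The next lemma says that a small spread grows slowly. The proposition after it shows that waiting makes the spread small.

**Lemma 6.** *If $\mu_h(s)+\rho_h(s)\le\theta$ with $0<\theta\le1/20$, then state $h$ is idle on $[s,s+1/(50\theta)]$.*

*Proof.* By (2), (5) and Lemma 5, $\dot\mu_h\le\lambda_h(\mu_h^2+E_h)$. Until $\mu_h$ first reaches $2\theta$, we thus have
$$\mu_h(t)\le\theta+4\theta^2\big(\tau_h(t)-\tau_h(s)\big).$$
On the stated interval, A 1 gives $\tau_h(t)-\tau_h(s)\le0.16/\theta+1<1/(4\theta)$. So $\mu_h<2\theta$ there. ∎

**Proposition 1.** *Consider an $\epsilon$-solution with $\epsilon\le10^{-5}$.*

(a) *If $\mu_k(0)\le10^{-5}$, each state $h\ge k$ is idle on an interval of length $1000\,\mathrm{tow}(h-k)$.*

(b) *If $\mu_h(0)\le10^{-5}$ for all $h$, each state $h$ is idle on $[0,1000\,\mathrm{tow}(h-1)]$.*

*Proof.* Lemma 6 with $\theta=2\cdot10^{-5}$ shows that state $k$ is idle on $[0,1000]$.

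Suppose state $h-1$ is idle on $[s,t]$, where $t-s\ge1000y$ and $y\ge1$. On this interval $J^i_h\le2.6$. Since $\phi(z)\le3z/8$ for $z\ge0$, (5) gives
$$\dot\mu_h\le\lambda_h(-\mu_h/40+E_h).$$
Multiply by $e^{\tau_h/40}$ and integrate from $s$ to $u\in[s,t]$. Add the inequality $e^{\tau_h(u)/40}\rho_h(u)\le\int_u^\infty e^{\tau_h/40}E_h\lambda_h$, and use A 2. This yields
$$\mu_h(u)+\rho_h(u)\le(\mu_h(s)+\epsilon)\,e^{-(\tau_h(u)-\tau_h(s))/40}.\tag{7}$$
At $u=t$, the right side is at most $\theta=2e^{-25y}$ by A 1. Since $1/(50\theta)=e^{25y}/100\ge1000e^y$, Lemma 6 shows that state $h$ is idle on $[t,t+1000e^y]$. Induction proves (a).

For (b), take $k=1$ and $s=0$. Then (7) shows that state $h$ is idle on $[0,t]$ as well. ∎

**Upper Bound:** An initial lead is never erased, and it is eventually amplified.

**Proposition 2.** *Consider an $\epsilon$-solution that starts with lead $\delta>0$, where $\epsilon\le\delta/4$. There is an integer $k_\delta\le\log^*(1/\delta)+K$ such that*
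$$\|\pi^i_h(t)-x^{c_h}\|\le\frac{\mathrm{tow}(h+k_\delta)}{t}\qquad\text{for all }i,\ h\text{ and }t>0.$$

*Proof.* See Appendix A. ∎

**Proposition 3.** *For almost every initial strategy with all probabilities at least $1/10$, the solution of (1) in $G_H$ has a positive lead at some finite time.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Let $\pi(t)$ solve (1) in $G_H$, with all initial probabilities at least $1/10$.*

(i) *For almost every initial strategy, $\pi(t)$ converges to a fully coordinated equilibrium.*

(ii) *For almost every initial strategy with $\mu_k(0)\le10^{-5}$, we have $T\ge\mathrm{tow}(H-k)$.*

(iii) *If $\mu_h(0)\le10^{-5}$ for all $h$, then at most $\log^*t$ states are not idle at time $t$, and*
$$U(\pi(t))\le w-0.9\Big(1-\frac{\log^*t}{H}\Big).\tag{8}$$

(iv) *If the initial strategy has lead $\delta>0$, then $\pi(t)$ converges to a fully coordinated equilibrium and $T\le30H\,\mathrm{tow}(H+k_\delta)$.*

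*Proof.* By (3), $t\mapsto\pi(3Ht)$ is a $0$-solution with $1\le\lambda_h\le3$. Proposition 2 gives (iv). Proposition 3, followed by Proposition 2 from the time it provides, gives (i).

For (ii), Proposition 1(a) shows that $\mu_H\le0.1$ at some time beyond $\mathrm{tow}(H-k)$. By (i), $\mu_H\to m$, so later $\mu_H=0.35$. Every equilibrium has $\mu_H\in\{0,m\}$, and $\mu_H$ is $3$-Lipschitz. At that moment the distance to $\mathcal E$ exceeds $1/10$.

For (iii), Proposition 1(b) shows that all states $h>\log^*t$ are idle. The payoff $U$ is the average of the values $v_h$ given by the evaluation critic. Lemmas 1(c) and 2 give $v_h\le1+2\mu_h^2$. This is always at most $w$, and at an idle state it is at most $1.02<w-0.9$. ∎

**Remark 1.** Fix $0<\delta<10^{-5}$. The initial strategies with all spreads below $10^{-5}$ and lead above $\delta$ form a nonempty open set. On this set, (iv) and the argument for (ii) give $\mathrm{tow}(H-1)\le T\le\mathrm{tow}(H+O(1))$.

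**Remark 2.** Part (ii) constrains only one state. Draw every $\pi^i_h(0)$ independently and uniformly among the distributions with entries at least $1/10$. Then $T\ge\mathrm{tow}(H-k)$ with probability at least $1-(1-p_0)^k$, where $p_0>0$ is a very small absolute constant.

**Zero-Sum Games:** No such cascade occurs in the other class of games treated in [15].

**Theorem 2.** *Consider a two-player zero-sum multistage game with at most $A$ actions per player and state. Suppose every play passes through at most $H$ states, and the total reward from any state lies in $[-R,R]$, with $R\ge1$. The smooth Nash equilibrium $\pi^*$ is unique. If $\pi(t)$ solves (1) from a fully mixed strategy and $d_{\pi(t)}(s)\ge\underline d>0$ for all $s$ and $t$, then*
$$\|\pi(t)-\pi^*\|\le(2+R+\ln A)^{KH}e^{-\underline d\,t/8}.$$

*Proof.* See Appendix C. ∎

With visit frequencies as in (3), this gives $T=O(H^2\ln(2+R+\ln A))$.

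## 6 Stochastic Approximation on the Ladder

One might expect sampling noise to push the players away from uniform play and remove the tower. We show that it does not.

The algorithm of [15] starts from $Q^i_1=0$ and $s_1=\tilde s$. At step $n$, each player draws $a^i_n\sim\pi^i_n(s_n)$, observes the reward $R_n$ and the next state $s'$, and updates
$$\pi^i_{n+1}(s_n)=(1-\beta_n)\pi^i_n(s_n)+\beta_nB(Q^i_n(s_n)),$$
$$Q^i_{n+1}(s_n,a^i_n)=(1-\alpha_n)Q^i_n(s_n,a^i_n)+\alpha_n\big(R_n+V^i(\pi^i_n(s'),Q^i_n(s'))\big).$$
If $s'=\Omega$, the continuation value is zero and $s_{n+1}=\tilde s$. Otherwise $s_{n+1}=s'$.

**A 4.** *The step sizes do not depend on $H$. They satisfy $0<\alpha_n\le1$, $0<\beta_n\le1/2$, $n^b\alpha_n\to\bar\alpha$ and $n\beta_n\to\bar\beta$, for some $b\in(\frac12,1)$ and $\bar\alpha,\bar\beta\in(0,\infty)$.*

Both step-size schedules in the experiments of [15] satisfy A 4. We keep the temperature fixed, as in their analysis.

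**Theorem 3.** *Assume A 4 and fix $\delta>0$. Run the algorithm on $G_H$ from a strategy with $\mu_h\le10^{-6}$ for all $h$. With probability tending to $1$ as $H\to\infty$, the following hold.*

(i) *Each state $h$ is idle at every step $n\le\mathrm{tow}(h)$. In particular, (8) holds for all $n$, with $n$ in place of $t$.*

(ii) *If the initial strategy has lead $\delta$, then $\pi_n$ converges to a fully coordinated equilibrium. Its settling time, counted in steps, satisfies*
$$\mathrm{tow}(H)\le T\le\mathrm{tow}(H+k),$$
*where $k$ depends only on $\delta$ and the step sizes.*

In this section and Appendix D, $o(1)$ is uniform in all indices as $H\to\infty$, and implied constants may depend on the step sizes. Put
$$\nu=\tfrac18\min(1-b,\,2b-1),\qquad N_0=\lceil H^{1/3}\rceil,\qquad N=\lceil H^{1/\nu}\rceil .$$
Let $\sigma$ be the first step at which some action has probability below $1/20$. The next two lemmas are proved in Appendix D.

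**Lemma 7.** *With probability $1-o(1)$, no state $h$ is visited twice before step $N_0$, and for all $h$ and $N_0\le n_1\le n_2$,*
$$\frac{1}{3H}\ln\frac{n_2}{n_1}-o(1)\le\sum_{n_1\le n<n_2}\frac{\mathbf 1[s_n=h]}{n}\le\frac1H\ln\frac{n_2}{n_1}+o(1).$$

**Lemma 8.** *With probability $1-o(1)$, $\|Q^i_n(h)-Q^i_{\pi_n}(h)\|\le n^{-\nu}$ for all $i$, $h$ and $N\le n\le\sigma$.*

*Proof of Theorem 3.* We work on the events of both lemmas.

*The first $N$ steps.* At the first visit to a state, its critics are zero, so the actors move toward $x^0$. Before step $N_0$, each spread and lead is thus multiplied by a factor in $[\frac12,1]$. Between $N_0$ and $N$, Lemma 7 shows that each strategy moves by $O(\ln N/H)+o(1)=o(1)$. Hence all spreads stay below $10^{-5}$ up to step $N$, and $\sigma>N$. In case (ii), $\pi_N$ has lead $\delta/3$.

*Interpolation.* For $n\ge N$, let $t_n=\frac{\bar\beta}{4H}\ln(n/N)$. On $[t_n,t_{n+1})$, set
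$$\lambda_h=\mathbf 1[s_n=h]\,\frac{-\ln(1-\beta_n)}{t_{n+1}-t_n},\qquad\dot\pi^i_h=\lambda_h\big[B(Q^i_n(h))-\pi^i_h\big].$$
Starting from $\pi(0)=\pi_N$, this gives $\pi(t_n)=\pi_n$ exactly. Since $-\ln(1-\beta_n)=(\bar\beta+o(1))/n$, Lemma 7 gives
$$(\tfrac43-o(1))(t-s)-o(1)\le\tau_h(t)-\tau_h(s)\le(4+o(1))(t-s)+o(1).$$
So A 1 holds for large $H$.

The path satisfies (4) with $e^i_h=B(Q^i_n(h))-B(Q^i_{\pi(t)}(h))$. For $n\le\sigma$, Lemmas 4 and 8 give $E_h=O(n^{-\nu})$ on $[t_n,t_{n+1})$. On the same interval, A 1 gives $e^{\tau_h}=O(n^{2\bar\beta/H})$. Therefore
$$\int_0^{t_\sigma}e^{\tau_h}E_h\lambda_h\,dt=O\Big(\sum_{n\ge N}n^{2\bar\beta/H-\nu-1}\Big)=o(1).$$
If $\sigma$ were finite, Lemma 5 would make every probability at step $\sigma$ larger than $(1-m)/3>1/20$, a contradiction. So $\sigma=\infty$, and the path is an $o(1)$-solution.

*Conclusion.* If $N\le n\le\mathrm{tow}(h)$ and $4H\ge\bar\beta$, then $t_n\le\mathrm{tow}(h-1)$. Proposition 1(b) gives (i).

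In case (ii), Proposition 2 gives convergence. For $n\ge N^2$, it bounds the distance to the limit by $8H\,\mathrm{tow}(H+k_{\delta/3})/(\bar\beta\ln n)$. This proves the upper bound on $T$.

After step $\mathrm{tow}(H)$, the spread $\mu_H$ travels from at most $0.1$ toward $m$ in increments of size $o(1)$. It therefore visits $[0.34,0.36]$, where the distance to $\mathcal E$ exceeds $1/10$. ∎

## 7 A Ladder with Integer Rewards

The reward $r$ was chosen so that each state becomes critical exactly when the states below it are coordinated. One extra state lets the players produce this constant themselves.

The game $G'_H$ has decision states $0,\dots,H$. In each of them a match pays $3$ and a mismatch pays $0$. The transitions are as follows.

- From $\tilde s$, play moves to $0$ with probability $1/2$, and to each $h\ge1$ with probability $1/(2H)$.
- State $0$ always leads to $\Omega$, and state $1$ always leads to $0$.
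- From $h\ge2$, a mismatch leads to $0$. A match leads to $h-1$ or to $\Omega$ with equal probability.

**Theorem 4.** *Fix $\delta>0$ and let $H$ be large enough. Start (1) in $G'_H$ with lead $\delta$ and all spreads at most $10^{-5}$. The solution converges to an equilibrium in which every state is coordinated, and*
$$\mathrm{tow}(H-1)\le T\le60H\,\mathrm{tow}(H+k_\delta).$$

*Proof.* Here $d_\pi(0)\ge1/6$, and $1/(6H)\le d_\pi(h)\le1/(2H)$ for $h\ge1$. Rescale time by $6H$, so that $\lambda_0\ge H$ and $1\le\lambda_h\le3$ for $h\ge1$.

State $0$ is a one-shot game with $J=3$. As in Lemma 5, $\mu_0<m$. By (2) and (6), $g_0$ increases and $m-g_0\le e^{-\kappa_0\delta^2Ht}$. Lemma 1(d) then gives $|v^i_0-w|\le Ke^{-\kappa_0\delta^2Ht}$.

For the other states, $Q^i_\pi(1)-v^i_0=3\pi^{-i}_1$, and for $h\ge2$,
$$Q^i_\pi(h,a)-v^i_0=\pi^{-i}_h(a)\Big(3-\tfrac12v^i_0+\tfrac12(v^i_{h-1}-v^i_0)\Big).$$
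Subtracting a constant from $z$ leaves $B(z)$ unchanged and lowers $V^i(x,z)$ by that constant. So this is the Bellman equation of $G_H$, with $r$ replaced by $r+\frac12(w-v^i_0)$.

By Lemma 4, states $1,\dots,H$ satisfy (4) with $E_h\le Ke^{-\kappa_0\delta^2Ht}$. They form an $\epsilon$-solution with $\epsilon=O(1/(\delta^2H))$, and Propositions 1 and 2 apply. This gives convergence and the upper bound.

It also gives a time beyond $\mathrm{tow}(H-1)$ at which $\mu_H=0.35$ and $\mu_0>0.35$. In any equilibrium of $G'_H$, state $0$ is uniform or coordinated. If it is coordinated, Lemma 3 gives $\mu_H\in\{0,m\}$. In both cases the equilibrium is at distance more than $1/10$ from the current strategy. ∎

## 8 Conclusion

Backward induction gives the same qualitative account of actor-critic fictitious play in zero-sum and in cooperative games. The costs are very different. With good coverage of the states, the continuous-time processes settle in polynomial time in the first class, and can need a tower of exponentials in the second. Neither exact critics nor the sampling noise of the on-line algorithm prevent this.

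The examples rely on color symmetry and on an exactly critical ratio between reward and temperature. They rule out an elementary worst-case bound on the settling time, but we make no claim about generic games. The matching upper bounds apply to these games only. It remains open how slow other cooperative multistage games can be, and what happens when the temperature is annealed or the actor's step size decays more slowly than $1/n$.

## Appendix A: Proof of Proposition 2

For a function $f\ge0$, define
$$[f]=\sum_{j=0}^\infty\ \sup_{t\ge j}f(t).$$
This quantity is monotone and subadditive. It satisfies $f(t)\le[f]/t$ and, by A 1, $\int_0^\infty f\lambda_h\le9[f]$.

Let $D_h=3-\min_iJ^i_h\ge0$, so that $D_1=0$. The value $v^i_h$ is a Lipschitz function of $(J^i_h,\pi^1_h,\pi^2_h)$, and equals $w$ at $(3,x^{c_h},x^{c_h})$. By Lemma 1(d),
$$D_{h+1}\le K(D_h+m-g_h).\tag{9}$$
Fix a state $h$ with $[D_h]<\infty$, and drop the index $h$.

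*The lead stays bounded below.* While $g\ge0$, (6) gives $\dot g\ge-\lambda(g+E)$. Hence $e^\tau g\ge\delta-\epsilon\ge3\delta/4$ at all times. Since $e^\tau\rho\le\delta/4$, the function $z=g-\rho$ satisfies $0<z\le g\le2z$ and $z(0)\ge\delta/2$. Using (2), (6) and $\phi'\le3/8$, we get
$$\dot z\ge\lambda\big[\kappa_0g^2(m-g)-Dz\big].\tag{10}$$
Dropping the first term gives $z\ge\theta:=\frac\delta2e^{-9[D]}$ at all times.

*The lead tends to $m$.* Put $\kappa=\kappa_0\theta^2\le1$ and $y=m-z$. Then $0\le m-g=y-\rho$ and $y\le1$. From (10),
$$\dot y\le\lambda[-\kappa y+\rho+D].$$
Integrating from $t/2$ to $t$ and using A 1, we obtain
$$y(t)\le e^{1-\kappa t/2}+\frac1\kappa\sup_{u\ge t/2}(\rho+D)(u).$$
The right side is nonincreasing in $t$. Also $[\rho]\le\sum_j\epsilon e^{1-j}\le2$. Summing over integer $t$ gives
$$[m-g]\le[y]\le\frac K\kappa(1+[D])\le K\delta^{-2}e^{19[D]}.\tag{11}$$

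*Induction.* Let $X_0=0$ and $X_h=[D_h]+[m-g_h]$. By (9) and (11), $X_{h+1}\le Le^{LX_h}$ with $L=K\delta^{-2}\ge1$. The numbers $Y_h=LX_h+L^2$ then satisfy
$$Y_{h+1}\le2L^2e^{LX_h}\le e^{Y_h}.$$
So $X_h\le\mathrm{tow}(h+k_\delta)$ with $k_\delta=\log^*(L^2)$. Finally, $\|\pi^i_h(t)-x^{c_h}\|\le m-g_h(t)\le X_h/t$. ∎

## Appendix B: Proof of Proposition 3

We use two standard results.

(F1) Suppose a semiflow has a strict Lyapunov function and finitely many rest points. Then each of its precompact asymptotic pseudotrajectories converges to a rest point [3, Cor. 6.6]. This covers precompact solutions of $\dot z=F(z)+o(1)$ with $F$ Lipschitz.

(F2) Suppose the Jacobian of a smooth vector field at a rest point has an eigenvalue with positive real part. Then the points whose orbits converge to that rest point form a Lebesgue null set. This follows from the center-stable manifold theorem [16, Thm. III.7], applied to the time-one map.

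Rescale time as in Theorem 1, so that $1\le\lambda_h\le3$.

*Every trajectory converges to a point of $\mathcal E$.* We argue by induction on $h$. If state $h-1$ tends to uniform play, it is eventually idle, and (7) gives $\mu_h\to0$.

Otherwise all states below $h$ tend to coordinated play, so $J^i_h\to3$. In the clock $\tau_h$, the pair $(x,y)=(\pi^1_h,\pi^2_h)$ then satisfies
$$x'=B(3y)-x+o(1),\qquad y'=B(3x)-y+o(1).$$
It stays away from the boundary by Lemma 5. The limiting system has four rest points, by the proof of Lemma 3. It also has the strict Lyapunov function $3\langle x,y\rangle+\mathrm{Ent}(x)+\mathrm{Ent}(y)$ of [9], where $\mathrm{Ent}$ is Shannon entropy. Indeed, the derivative of this function is $\langle\ln B(3y)-\ln x,\,B(3y)-x\rangle$ plus the symmetric term. Now (F1) completes the induction.

*Permanent disagreement has measure zero.* Fix a state $h$ and colors $a\ne b$. Let $\xi=x_a-x_b$ and $\zeta=y_a-y_b$. Then
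$$\dot\xi=\lambda_h(k_1\zeta-\xi),\qquad\dot\zeta=\lambda_h(k_2\xi-\zeta),$$
where
$$k_1=B(J^1_hy)_b\,\frac{e^{J^1_h\zeta}-1}{\zeta},\qquad k_2=B(J^2_hx)_b\,\frac{e^{J^2_h\xi}-1}{\xi}.$$
Both coefficients extend to smooth positive functions of $\pi$. In particular, once $\xi\zeta>0$, this remains true.

Let $Z$ be the set of initial strategies with $(\xi,\zeta)\ne0$ for which $\xi\zeta\le0$ forever. Write $(\xi,\zeta)=\varrho(\cos\vartheta,\sin\vartheta)$, allowing either sign of $\varrho$. Complete $\xi,\zeta$ to affine coordinates on the strategy space. The vector field lifts to a smooth field in $\varrho$, $\vartheta$ and the remaining coordinates, with
$$\dot\varrho=\lambda_h\varrho\big((k_1+k_2)\sin\vartheta\cos\vartheta-1\big),\qquad\dot\vartheta=\lambda_h\big(k_2\cos^2\vartheta-k_1\sin^2\vartheta\big).$$

On $Z$ we may take $\vartheta\in[-\pi/2,0]$ for all time, so $\varrho\to0$. At the limiting equilibrium both players have the same strategy, so $k_1$ and $k_2$ have a common limit $k>0$. Thus $\dot\vartheta=\lambda_h(k\cos2\vartheta+o(1))$. The angle can remain in $[-\pi/2,0]$ only if it tends to $-\pi/4$.

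The lifted orbit therefore converges to one of finitely many rest points with $\varrho=0$ and $\vartheta=-\pi/4$. When $\varrho=0$, only $\dot\vartheta$ depends on $\vartheta$. So the $\vartheta$ direction is an eigenvector of the Jacobian, with eigenvalue $2\lambda_hk>0$. By (F2), $Z$ is null. The initial strategies with $\xi=\zeta=0$ are also null.

Outside finitely many null sets, the players thus eventually rank the colors in the same strict order at every state. This is a positive lead. ∎

## Appendix C: Proof of Theorem 2

We make the Lyapunov argument of [9] quantitative and apply it backward. Fix a state $s$, and suppose the equilibrium is unique at all states that can follow it. Let $M$ be player 1's payoff matrix at $s$ with equilibrium continuation values. Its entries lie in $[-R,R]$.

For strategies $x,y$ at $s$, put $p=B(My)$ and $q=B(-M^\top x)$. With $\mathrm{lse}(z)=\ln\sum_ae^{z_a}$, define
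$$W=\mathrm{lse}(My)+\mathrm{lse}(-M^\top x)-\mathrm{Ent}(x)-\mathrm{Ent}(y)=\mathrm{KL}(x\|p)+\mathrm{KL}(y\|q).$$
A logit equilibrium $(x^*,y^*)$ of $M$ exists by Brouwer's theorem. Apply $\mathrm{lse}(z)\ge\langle u,z\rangle+\mathrm{Ent}(u)$ with $u=x^*$ and with $u=y^*$. This gives
$$W\ge\mathrm{KL}(x\|x^*)+\mathrm{KL}(y\|y^*).$$
Since $W$ vanishes at every logit equilibrium, the equilibrium is unique. Pinsker's inequality also gives $\|x-x^*\|_1+\|y-y^*\|_1\le2\sqrt W$.

Suppose that, for both players, the values of the successors of $s$ are within $\varepsilon(t)=Le^{-\underline dt/8}$ of their equilibrium values, where $L\ge1$. Then $\dot x=d(\tilde p-x)$ and $\dot y=d(\tilde q-y)$, where $d=d_{\pi(t)}(s)$. Here $\tilde p$ and $\tilde q$ are logit responses to vectors within $\varepsilon$ of $My$ and $-M^\top x$.

The second derivative of $\mathrm{lse}$ along a vector of norm at most $\varepsilon$ is a variance, and is at most $\varepsilon^2$. Hence $\mathrm{KL}(\tilde p\|p)\le\varepsilon^2/2$ and $\|\tilde p-p\|_1\le\varepsilon$, and likewise for $\tilde q$. Differentiating $W$ and using concavity of entropy, we get
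$$\begin{aligned}\dot W/d&\le p^\top M(\tilde q-y)-(\tilde p-x)^\top Mq+\mathrm{Ent}(x)-\mathrm{Ent}(\tilde p)+\mathrm{Ent}(y)-\mathrm{Ent}(\tilde q)\\&=-W+\mathrm{KL}(\tilde p\|p)+\mathrm{KL}(\tilde q\|q)+(p-x)^\top M(\tilde q-q)-(\tilde p-p)^\top M(q-y)\\&\le-W+\varepsilon^2+2R\varepsilon\sqrt W\\&\le-W/2+3R^2\varepsilon^2.\end{aligned}$$
Since $d\ge\underline d$ and $W(0)\le2R+2\ln A$, comparison yields
$$W(t)\le(2R+2\ln A+12R^2L^2)\,e^{-\underline dt/4}.$$

The $Q$-values at $s$ are within $\varepsilon+2R\sqrt W$ of their limits. By the gradient formula in Lemma 4, $C$ is $(1+2R)$-Lipschitz on $[-R,R]^A$. So the errors in both the strategies and the values at $s$ are at most $(2+R+\ln A)^KLe^{-\underline dt/8}$. Starting from $\Omega$ with $L=1$, this step is repeated at most $H$ times. ∎

## Appendix D: Proofs of Lemmas 7 and 8

Let $\mathcal F_n$ be the history up to and including $s_n$.

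*Proof of Lemma 7.* Given the past, each play visits $h$ with probability at most $2/H$, and at most once. The probability of any repeated visit in the first $N_0$ plays is at most $HN_0^2(2/H)^2=o(1)$.

For each state $s$, consider the martingale with increments
$$\frac1n\Big(\mathbf 1[s_{n+1}=s]-\mathbb P(s_{n+1}=s\mid\mathcal F_n)\Big),\qquad n\ge N_0 .$$
By the maximal Azuma inequality, all these martingales stay within $H^{-1/7}$ of zero, except with probability at most $2(H+1)\exp(-H^{1/21}/4)$.

Let $S_s=\sum_{n_1\le n<n_2}\mathbf 1[s_n=s]/n$ and $\Lambda=\ln(n_2/n_1)$. Shifting the index by one changes $S_s$ by $O(1/N_0)$. Hence
$$S_s=\sum_{n_1\le n<n_2}\frac{\mathbb P(s_{n+1}=s\mid\mathcal F_n)}n+o(1).$$
The probability of moving to $\tilde s$ is $0$ from $\tilde s$, and lies in $[\frac12,1]$ from every other state. Therefore $\Lambda/3-o(1)\le S_{\tilde s}\le\Lambda/2+o(1)$.

State $h$ is entered only from $\tilde s$ or from $h+1$. With $S_{H+1}=0$, this gives
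$$S_{\tilde s}/H-o(1)\le S_h\le S_{\tilde s}/H+S_{h+1}/2+o(1).$$
Taking the maximum over $h$ gives $S_h\le2S_{\tilde s}/H+o(1)$, and the lemma follows. ∎

*Proof of Lemma 8.* Fix a player $i$, whose index we drop from the critics, and a step $n\ge N$. Then $H\le n^\nu$. By induction $0\le Q_k(h,a)\le3h$ at every step $k$.

Let $\ell=\lfloor n^{(1+b)/2}\rfloor$, $M=\lceil10\ln n\rceil$ and $k_0=n-M\ell$. For large $H$, $k_0\ge n/2$. Divide $[k_0,n)$ into $M$ blocks of length $\ell$. By Lemma 4, for $k_0\le k\le n$,
$$\|Q_{\pi_k}-Q_{\pi_n}\|=O(M\ell/n)=O(n^{-2\nu}).\tag{12}$$

Let $I_k(h,a)=\mathbf 1[s_k=h,\ a^i_k=a]$. Coordinate by coordinate,
$$Q_{k+1}=Q_k+\alpha_kI_k(\mathcal T_{\pi_k}Q_k-Q_k)+\alpha_k\xi_k,$$
where $\xi_k$ is a martingale difference bounded by $3H$. Put $\Xi_k=\sum_{k_0\le j<k}\alpha_j\xi_j$.

*The noise is small.* We have $\sum_{j\ge k_0}\alpha_j^2=O(n^{1-2b})$. Azuma's inequality gives $\max_{k_0\le k\le n}\|\Xi_k\|\le n^{-2\nu}$, except with probability $O(H)\exp(-\Omega(n^{2\nu}))$.

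*Every coordinate is updated in every block.* Given $\mathcal F_k$, the event that $(h,a)$ is updated at one of the steps $k,k+1,k+2$, or that $\sigma\le k+2$, has probability at least $\frac12\cdot\frac1H\cdot\frac1{20}$. Divide each block into triples and apply Azuma's inequality. Except with probability $O(HM)\exp(-\Omega(\ell/H^2))$, either $\sigma<n$ or each coordinate is updated $\Omega(\ell/H)$ times in each block. In the second case,
$$\sum_{k\in\text{block}}\alpha_kI_k(h,a)=\Omega\big(n^{(1-b)/2}/H\big)\ge1 .\tag{13}$$

*The error contracts.* Assume both events and $\sigma\ge n$. Let $\Delta_k=Q_k-Q_{\pi_n}-\Xi_k$. Then
$$\Delta_{k+1}=(1-\alpha_kI_k)\Delta_k+\alpha_kI_k\Gamma_k,\qquad\Gamma_k=\mathcal T_{\pi_k}Q_k-Q_{\pi_n}-\Xi_k .$$
Lemma 4 and (12) give $\|\Gamma_k\|\le0.8\|\Delta_k\|+\omega$, with $\omega=O(n^{-2\nu})$.

Suppose $\|\Delta_k\|\le5\omega+z$ at the start of a block, with $z\ge0$. This bound persists through the block, and $\|\Gamma_k\|\le5\omega+0.8z$ throughout. By (13), each coordinate retains weight at most $1/e$ on its starting value. At the end of the block, therefore, $\|\Delta_k\|\le5\omega+0.9z$.

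Starting from $z=3H$, after $M$ blocks we obtain
$$\|Q_n-Q_{\pi_n}\|\le3H(0.9)^M+O(n^{-2\nu})\le n^{-\nu}.$$
The exceptional probabilities, summed over both players and all $n\ge N$, are $o(1)$. ∎
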